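\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Deciding between transience and recurrence in integrated Galton-Watson processes: optimal error probabilities and the price of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference on the intercept $\mu$ of an integrated Galton-Watson process with offspring variance $\sigma^2$ depends on whether $\tau=2\mu/\sigma^2$ is below one. We determine how reliably $n$ observations can settle this, for aperiodic models with exponential moments that can return to zero. The null hypothesis is a compact, possibly nonparametric, class of models with $\tau\ge1$. The alternative is any model with $\tau<1$ for which this class contains a ``mirror image'', of index $2-\tau$. For levels $\beta_n\to0$ with $\ln(1/\beta_n)=o(n^{1-\tau})$, we find the smallest type II error up to a factor $1+o(1)$. It has order $n^{-(1-\tau)}\ln(1/\beta_n)$, and one test attains it at all such alternatives. The rule that compares the $1/t$-weighted least squares estimator with $\sigma^2/2$ errs with probability at least $n^{-(1-\tau)^2/4-o(1)}$. For $p>2$, an estimator that keeps the rate $\sqrt{\ln n}$ in $L^p$ on the null class must lose a factor $\ln\ln n$ in its $p$-th moment risk at these alternatives, and we find the best constant.
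\end{abstract}

\section{Introduction}
The basic model for a count series with a unit root is the critical Galton-Watson process with immigration:
\begin{equation}\label{gw}
X_0=0,\qquad X_t=\sum_{i=1}^{X_{t-1}}Z_{i,t}+\epsilon_t,\quad t\ge1.
\end{equation}
All the counts $Z_{i,t}$ and $\epsilon_t$ are independent. The former have law $F$, with mean one and variance $\sigma^2>0$, and the latter have law $G$, with mean $\mu>0$. Examples are the Poisson INARCH model and the NBAR model of \citet{GL}. Under mild moment conditions, the index
$$\tau=2\mu/\sigma^2$$
separates transience ($\tau>1$) from null recurrence ($\tau\le1$); see \citet{Pakes} and \citet{WW89}.

This index governs the estimation of $\mu$. \citet{WW90} and \citet{Wei} obtain the limit law of the weighted least squares (WLS) estimator with weights $1/(1+X_{t-1})$ when $\tau>1$. \citet{LuA} introduces
\begin{equation}\label{wls}
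(\tilde m,\tilde\mu)=\arg\min_{(m,\mu)}\sum_{t=1}^n\frac1t(X_t-mX_{t-1}-\mu)^2,
\end{equation}
and shows that $\tilde\mu$ converges at rate $\sqrt{\ln n}$ for every $\tau$. That paper recommends a two-step procedure: use $\tilde\mu$ to decide on which side of one $\tau$ lies, then choose the final estimator accordingly. The decision has since become more important. \citet{LuB} shows that the state-weighted estimator converges at rate $n^{(1-\tau)/2}$, $\ln n$ or $\sqrt{\ln n}$ according as $\tau<1$, $\tau=1$ or $\tau>1$.

These are weak limit theorems for particular estimators. They do not say how small the probability of choosing the wrong regime can be made, or what an estimator loses by having to work in both regimes. Local minimax bounds, such as those of \citet{HZ} for null recurrent diffusions, do not answer this either, since they compare neighbouring recurrent models. To our knowledge, both questions are open.

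This note answers them under the regularity and compactness conditions of Section 2. We obtain an asymptotic equivalent of the smallest type II error, and a test that attains it. Its order is $n^{-(1-\tau)}\ln(1/\beta_n)$, so lowering the level $\beta_n$ costs very little. When $\beta_n$ decreases more slowly than any power of $n$, the hardest null model to rule out has index $2-\tau$, even if the null hypothesis contains much closer models with index one. We then show that the rule based on $\tilde\mu$, with $\sigma^2$ known, reaches less than a quarter of the optimal exponent. Finally, for $p>2$ we compute the smallest $p$-th moment risk under recurrence that is compatible with the rate $\sqrt{\ln n}$ on the null class.

Several ingredients are classical. The tail of the return time to zero goes back to \citet{Zubkov}, and a conditional limit theorem for a long excursion to \citet{Vatutin}. The symmetry $\tau\leftrightarrow2-\tau$ is the discrete form of the duality between Bessel processes of dimensions $d$ and $4-d$ \citep{GY}. Harmonic transforms of chains of this kind are studied by \citet{DKW}. The lower bound uses the change of measure behind Stein's lemma \citep{Chernoff}. The test combines ideas of \citet{Hoeffding}, \citet{Robbins} and \citet{WRB}. Deriving a cost of adaptation from a two-point comparison is due to \citet{Lepskii} and \citet{BL}.

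Section 2 states the lower bound and constructs the test. Section 3 draws the consequences, and Section 4 concludes. The four theorems are proved in the appendix.

\section{The test}
We write $P=(F,G)$ for a model and for the law of the process, $P(x,y)$ for its transition probabilities, and $\kappa=\E[(Z-1)^3]$. Primed quantities refer to a second model $P'$. The unit root is maintained throughout. A model is \emph{regular} if
\begin{itemize}
\item $F$ has mean one and is not concentrated on $a+d\mathbb Z$ for any integers $a$ and $d\ge2$;
\item $0<G(0)<1$;
\item $\E[e^{\theta Z}]+\E[e^{\theta\epsilon}]<\infty$ for some $\theta>0$.
\end{itemize}
A \emph{null class} is a set $\N$ of regular models with $\tau'\ge1$ that is compact for the weak convergence of $(F',G')$, and on which $\E'[e^{\theta Z}]+\E'[e^{\theta\epsilon}]$ is bounded for some $\theta>0$. A test is an event $R_n$, determined by $X_1,\dots,X_n$, on which we reject $\N$.

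Let $P$ be regular with $\tau<1$. Let $0=T_0<T_1<\cdots$ be the zeros of the process, and put
$$T=T_1,\qquad K_n=\max\{k:T_k\le n\},\qquad L_n=T_{K_n},\qquad q_n=P(T>n).$$
Then $q_n\sim c_Pn^{-(1-\tau)}$ with $c_P>0$ (Lemma \ref{zeros}). Let $\nu(x)=\E[\sum_{t<T}\one\{X_t=x\}]$. We compare $P$ with $P'$ through
\begin{align}
D(P')&=\sum_x\nu(x)\sum_yP(x,y)\ln\frac{P(x,y)}{P'(x,y)},\label{D}\\
J(P')&=\frac1{1-\tau}\Big[\frac{(\tau+\tau'-2)^2}4+\frac{(\kappa'-\kappa)^2}{6\sigma^8}\Big].\label{J}
\end{align}
The first quantity is the Kullback-Leibler divergence of one excursion from zero.

A regular model $P'$ is a \emph{mirror image} of $P$ if
$$\sigma'=\sigma,\qquad\kappa'=\kappa,\qquad\mu'=\sigma^2-\mu,\qquad D(P')<\infty.$$
It then has $\tau'=2-\tau$ and $J(P')=0$. When $\sigma'=\sigma$, Lemma \ref{lr} shows that $D(P')$ is finite as soon as
\begin{equation}\label{dom}
F'(j)\ge e^{-C(1+j)}F(j),\qquad G'(j)\ge e^{-C(1+j)}G(j)\qquad\text{for some $C$ and all $j$}.
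\end{equation}
So mirror images always exist: keep $F$ and mix $G$ with a point mass. In the INARCH and NBAR families, it suffices to replace $\mu$ by $\sigma^2-\mu$.

\medskip\noindent\textbf{Assumption A.} $\N$ is a null class, $P$ is regular with $\tau<1$, and $\N$ contains a mirror image of $P$.

\medskip\noindent\textbf{Assumption B.} The levels are $\beta_n=e^{-\lambda_n}$, where $\lambda_n\to\infty$ and $\lambda_n=o(n^{1-\tau})$.

\medskip
Let $D_*$ be the minimum of $D$ over the mirror images of $P$ in $\N$, and define
\begin{equation}\label{Psi}
\Psi(r)=\sup\Big\{\frac{1-rJ(P')}{D(P')}:\ P'\in\N,\ \sigma'=\sigma,\ D(P')<\infty\Big\},\qquad r\ge0.
\end{equation}
This function is finite, continuous and nonincreasing, with limit $\Psi(\infty)=1/D_*>0$ (Lemma \ref{psi}).

\begin{thm}\label{lower}
Under Assumptions A and B, let $(R_n)$ be tests such that, for each $P'\in\N$, $P'(R_n)\le\beta_n$ for all large $n$. Then
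$$P(R_n^c)\ge(1-o(1))\,q_n\lambda_n\Psi\Big(\frac{\ln n}{\lambda_n}\Big).$$
\end{thm}

To attain this bound, we weigh separately the evidence before and after the last zero. For a function $\phi(x,y)$, write
$$S_{i,j}(\phi)=\sum_{t=i+1}^j\phi(X_{t-1},X_t),\qquad\phi^{P'}(x,y)=\phi(x,y)-\ln\sum_zP'(x,z)e^{\phi(x,z)}.$$
With $u=(y-x)/\sqrt x$ and rational $\theta_1,\theta_2$, let $\Phi$ consist of the following bounded functions:
\begin{itemize}
\item[$i)$] all finitely supported functions with rational values, including zero;
\item[$ii)$] $x^{-1/2}(\theta_1u+\theta_2u^3)\one\{|y-x|\le x^{3/5}\}$;
\item[$iii)$] $\theta_1\cos u$.
\end{itemize}
Those in $ii)$ and $iii)$ are set to zero at $x=0$. Since $\Phi$ is countable, we can fix weights $w_\phi>0$ that sum to one. Define
\begin{align*}
\Gamma_n(P')={}&\sup_{\phi\in\Phi}\big\{S_{0,L_n}(\phi^{P'})+\ln w_\phi\big\}+\sup_{\psi\in\Phi}\big\{S_{L_n,n}(\psi^{P'})+\ln w_\psi\big\}\\
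&-\ln[(K_n+1)(K_n+2)],
\end{align*}
and
\begin{equation}\label{test}
R_n^*(\beta)=\Big\{\inf_{P'\in\N}\Gamma_n(P')\ge\ln(1/\beta)\Big\}.
\end{equation}
This test does not depend on the alternative $P$.

\begin{thm}\label{upper}
For every null class, every $n$ and every $\beta\in(0,1)$, we have $\sup_{P'\in\N}P'(R_n^*(\beta))\le\beta$. Under Assumptions A and B,
$$P\big(R_n^*(\beta_n)^c\big)\sim q_n\lambda_n\Psi\Big(\frac{\ln n}{\lambda_n}\Big).$$
In particular, the optimal type II error is equivalent to $q_n\lambda_n/D_*$ when $\lambda_n=o(\ln n)$.
\end{thm}

Here is the intuition; the formal arguments are in the appendix. For each $k=o(n^{1-\tau})$, a recurrent sample has exactly $k$ returns to zero with probability close to $q_n$. Such a sample consists of $k$ ordinary excursions followed by one very long positive stretch. On that stretch the process behaves as if its intercept were $\sigma^2-\mu$. If $\sigma'=\sigma$, the excursions supply evidence $kD(P')$ against $P'$, and the long stretch supplies $J(P')\ln n$. A test of level $e^{-\lambda_n}$ can therefore reject only when
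$$kD(P')+J(P')\ln n\ge\lambda_n\qquad\text{for all such }P'\in\N.$$
About $\lambda_n\Psi(\ln n/\lambda_n)$ values of $k$ fail this condition, and each costs $q_n$. Models with $\sigma'\ne\sigma$ play no role, because the long stretch supplies evidence of order $n$ against them.

\section{Discussions}
\subsection{Comparison with the plug-in rule}
The rule of \citet{LuA} compares $2\tilde\mu/\hat\sigma^2$ with one. We consider the version that uses the true variance, as one would in the INARCH and NBAR models.

\begin{thm}\label{plug}
Let $P$ be regular, with any $\tau>0$. For all $y>0$ and $\eta>0$, the estimator \eqref{wls} satisfies
$$\liminf_{n\to\infty}\frac{\ln P(|\tilde\mu-y|<\eta)}{\ln n}\ge-\frac{(y-\mu)^2}{2\sigma^2y}.$$
In particular, if $\tau\ne1$, then $2\tilde\mu/\sigma^2$ falls on the wrong side of one with probability at least $n^{-(1-\tau)^2/4-o(1)}$.
\end{thm}

The test \eqref{test} with $\lambda_n=(\ln n)^2$ improves both errors at once. Its error on $\N$ is smaller than any power of $n$, and under Assumption A its error at $P$ is $n^{-(1-\tau)+o(1)}$. At $\tau=1/2$, the exponent rises from at most $1/16$ to $1/2$. By Theorem \ref{lower}, no test whose level tends to zero has a larger exponent.

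\subsection{The Poisson example}
Let $X_t$ be conditionally Poisson with mean $X_{t-1}+\mu$, and let $\N$ correspond to $\mu'\in[1/2,M]$, where $M\ge1$. Assumption A holds for every $\mu\in(0,1/2)$, and
$$D(\mu')=\sum_x\nu(x)\Big[\mu'-\mu-(x+\mu)\ln\frac{x+\mu'}{x+\mu}\Big],\qquad J(\mu')=\frac{(\mu+\mu'-1)^2}{1-2\mu}.$$
Here $D$ is strictly increasing on $[1/2,M]$. Under Assumption B, the optimal error is thus equivalent to
$$\frac{q_n\lambda_n}{D(1-\mu)}\quad\text{if }\frac{\lambda_n}{\ln n}\to0,\qquad\qquad\frac{q_n\lambda_n}{D(1/2)}\quad\text{if }\frac{\lambda_n}{\ln n}\to\infty.$$
In the first case, ruling out the single value $1-\mu$ is as hard as ruling out the whole interval. For instance, when $\mu=0.1$, the value $0.9$ is harder to exclude than $0.5$. The transition between the two cases occurs at polynomial levels and is described by \eqref{Psi}.

\subsection{Adaptive estimation?}
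The appeal of $\tilde\mu$ is that it keeps the rate $\sqrt{\ln n}$ in every regime. Can an estimator keep this rate on $\N$ and still do as well under recurrence as one designed for that case? For moments of order $p>2$, it cannot.

Consider the mean of the observations that follow zeros, and the version of \eqref{wls} with $m=1$ imposed:
$$\bar\mu_n=\frac1{K_n}\sum_{i=0}^{K_n-1}X_{T_i+1},\qquad\mu_n^\circ=\frac{\sum_{t=1}^n(X_t-X_{t-1})/t}{\sum_{t=1}^n1/t},$$
with $\bar\mu_n=0$ if $K_n=0$. Define a two-step estimator $\check\mu_n$ by choosing $\bar\mu_n$ on $R_n^*((\ln n)^{-p/2})$, choosing $\mu_n^\circ$ otherwise, and projecting the result onto $[0,\max_\N\mu']$.

\begin{thm}\label{adapt}
Let $p>2$ and let Assumption A hold.
\begin{itemize}
\item[$a)$] We have $\E|\bar\mu_n-\mu|^p=O(q_n)$.
\item[$b)$] If an estimator satisfies $\E'|\hat\mu_n-\mu'|^p=O((\ln n)^{-p/2})$ for each $P'\in\N$, then
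$$\liminf_{n\to\infty}\frac{\E|\hat\mu_n-\mu|^p}{q_n\ln\ln n}\ge\frac{p\,(\sigma^2-2\mu)^p}{2D_*}.$$
\item[$c)$] The estimator $\check\mu_n$, which does not depend on $P$, satisfies the condition in $b)$ uniformly on $\N$, and
$$\lim_{n\to\infty}\frac{\E|\check\mu_n-\mu|^p}{q_n\ln\ln n}=\frac{p\,(\sigma^2-2\mu)^p}{2D_*}.$$
\end{itemize}
\end{thm}

Thus a two-step procedure is optimal for this criterion, including the constant, when its first step is the test \eqref{test}.

\subsection{Smaller levels and a simpler test}
Under Assumption A, the restriction $\lambda_n=o(n^{1-\tau})$ is necessary for consistency. Suppose that $e_n=P(R_n^c)\to0$, while $q_n\lambda_n$ stays away from zero along a subsequence. Along it, the tests eventually have level $e^{-\lambda_n'}$, where $\lambda_n'=(\sqrt{e_n}+\sqrt{q_n})/q_n$ satisfies Assumption B. Theorem \ref{lower} then gives $e_n\ge(1-o(1))(\sqrt{e_n}+\sqrt{q_n})/D_*$, which is impossible.

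The test \eqref{test} is meant as a benchmark, and we make no claim about its power in small samples. If $P'(T<\infty)\le\varrho<1$ on $\N$, a simpler test has the optimal order: reject when $K_n\ge\lambda_n/\ln(1/\varrho)$. Its level is at most $\beta_n$, and its type II error is $O(q_n\lambda_n)$ by Lemma \ref{zeros}. It is not available when $\N$ contains a model with $\tau'=1$.

\section{Conclusion}
For regular models and compact null classes that contain a mirror image of the alternative, we have found how well the regime of an integrated Galton-Watson process can be identified. We have also found what not knowing the regime costs in moments of order $p>2$. Both answers come from the same rare event: a recurrent process leaves zero early and then imitates a transient one with intercept $\sigma^2-\mu$. We have not treated heavy tails, near unit roots or higher-order models.

\appendix

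\section{Proof of Theorem 1}
In Appendices A, B and D, $P$ is regular and $\alpha=1-\tau>0$. A subscript $x$ means that $X_0=x$. Positive constants $c,C$ may change from line to line and do not depend on $n,k,x$.

Put $U=(X_1-x)/\sqrt x$. In any regular model started at $x$, the first three cumulants of $U$ are
\begin{equation}\label{cum}
\mu/\sqrt x,\qquad\sigma^2+O(1/x),\qquad\kappa/\sqrt x+O(x^{-3/2}),
\end{equation}
and each higher one is $O(1/x)$. So each moment of $U$ is within $O(x^{-1/2})$ of that of $N(0,\sigma^2)$. In particular, the event
$$\mathcal Z=\{|X_1-x|\le x^{3/5}\}$$
fails with a probability smaller than any power of $1/x$. These estimates are uniform on a null class.

\subsection{The zeros of the process}
\begin{lem}\label{zeros}
\begin{itemize}
\item[$a)$] We have $q_n\sim c_Pn^{-\alpha}$ with $c_P>0$, and $\sum_x\nu(x)(1+x)^{-s}<\infty$ for every $s>\tau$.
\item[$b)$] For $k,n\ge1$, we have $P(K_n<k)\le Ckq_n$ and $P(K_n<k,\,L_n>n/2)\le C(kq_n)^{1+\tau}$.
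\item[$c)$] Let $E_{n,k}=\{K_n=k,\,L_n\le n/2\}$. If $k_nq_n\to0$, then $P(E_{n,k})\sim q_n$ uniformly in $0\le k\le k_n$.
\end{itemize}
\end{lem}

\begin{proof}
$a)$ Let $a_n=P(X_n=0)$. By \citet[Lemma 2.10]{WW89}, $a_n\sim\gamma n^{-\tau}$ for some $\gamma\in(0,\infty)$. Decomposing at the last zero gives
\begin{equation}\label{renewal}
\sum_{j=0}^na_jq_{n-j}=1.
\end{equation}
Since $q_n$ is monotone, Karamata's Tauberian theorem yields $q_n\sim\frac{\sin(\pi\alpha)}{\pi\gamma}n^{-\alpha}$.

Each $\nu(x)$ is finite, because $P(x,0)=F(0)^xG(0)>0$. Let $\tau<s<1$ and $V(x)=(1+x)^{1-s}$. By Taylor's formula and \eqref{cum},
$$\E_xV(X_1)-V(x)=-\tfrac12(1-s)\sigma^2(s-\tau+o(1))x^{-s}.$$
The left side is thus at most $-c(1+x)^{-s}+C\one\{x\le x_0\}$ for some $x_0$. Summing up to $T\wedge n$ and letting $n\to\infty$ gives $c\sum_x\nu(x)(1+x)^{-s}\le1+C\sum_{x\le x_0}\nu(x)$.

$b)$ Markov's inequality gives $P(T_k>n)\le k\E[T\wedge n]/n\le Ckq_n$. Also $P_x(X_t=0)\le a_t$, so for all $x$ and $1\le j\le n$,
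\begin{equation}\label{window}
P_x(X_t=0\text{ for some }t\in(n-j,n])\le\sum_{t=n-j+1}^na_tq_{n-t}\le C(j/n)^\tau.
\end{equation}
For the second bound we may assume that $n$ is large and $kq_n\le1/4$. Take $j=\lceil nkq_n\rceil\le2nkq_n$. The event requires $K_{\lfloor n/2\rfloor}<k$. In addition, either there is a zero in $(n-j,n]$, or the first zero after $n/2$ is followed by fewer than $k$ zeros in $j$ steps. By the Markov property and \eqref{window}, its probability is at most $Ckq_n[(j/n)^\tau+kq_j]\le C(kq_n)^{1+\tau}$.

$c)$ We have $P(E_{n,k})=\E[q_{n-T_k};T_k\le n/2]$, and $b)$ shows that $T_k/n\to0$ in probability uniformly in $k\le k_n$. The claim follows from $a)$.
\end{proof}

Write $P_{n,k}=P(\cdot\mid E_{n,k})$. In the range of Lemma \ref{zeros}$c)$, the Markov property gives the following description.
\begin{quote}
$(*)$ Under $P_{n,k}$, the first $k$ excursions have a uniformly bounded density with respect to their i.i.d.\ law. Given them, the remaining path has the law of $(X_0,\dots,X_j)$ under $P(\cdot\mid T>j)$, where $j=n-T_k\in[n/2,n]$.
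\end{quote}
Moreover, for every $k$ and every nonnegative function $Y$ of the first $k$ excursions,
\begin{equation}\label{factor}
\E[Y;E_{n,k}]\le Cq_n\E[Y].
\end{equation}

\subsection{The long excursion}
For a real function $\phi(x,y)$, let $\bar\phi=\phi(x,X_1)\one_{\mathcal Z}$. Norms are taken under $P_x$, and the hypotheses below refer to $x\to\infty$.

\begin{lem}\label{long}
Under $P(\cdot\mid T>n)$, as $n\to\infty$:
\begin{itemize}
\item[$a)$] $\ln(X_n/n)=O_P(1)$.
\item[$b)$] If $\|\bar\phi\|_4=O(x^{-1/2})$ and $x\E_x[\bar\phi(1+\alpha U/\sqrt x)]\to v$, then $S_{0,n}(\phi)/\ln n\to2v/(\alpha\sigma^2)$ in probability.
\item[$c)$] If $\|\bar\phi\|_4=O(1/x)$ and $\E_x\bar\phi=O(x^{-3/2})$, then $S_{0,n}(\phi)=O_P(1)$.
\item[$d)$] If $\phi$ is bounded and $\E_x\bar\phi\to v$, then $S_{0,n}(\phi)/n\to v$ in probability.
\end{itemize}
\end{lem}

\begin{proof}
\emph{A harmonic function.} Let $s_j$ be the probability that the family of one individual survives $j$ generations. Then $s_0=1$, and $s_j\sim2/(\sigma^2j)$ by Kolmogorov's estimate. For $x\ge1$ we have $P_x(X_j=0)=a_j(1-s_j)^x$. Decomposing at the last zero and using \eqref{renewal},
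\begin{equation}\label{survive}
P_x(T>n)=\sum_{j=0}^na_j[1-(1-s_j)^x]q_{n-j},
\end{equation}
where $T$ is the first positive time at zero. Define $h(0)=0$ and $h(x)=\sum_{j\ge0}a_j[1-(1-s_j)^x]$ for real $x>0$. This function is concave and nondecreasing, and a Riemann sum gives
$$x^{-\alpha}h(x)\to\gamma\int_0^\infty t^{-\tau}\big(1-e^{-2/(\sigma^2t)}\big)\,\mathrm dt\in(0,\infty).$$
In \eqref{survive}, the terms with $j\le n/2$ sum to at most $Cq_nh(x)$, and the others to at most $Cx/n$. Hence
\begin{equation}\label{hbound}
P_x(T>n)\le C(x/n)^\alpha\quad(x,n\ge1),\qquad\lim_nP_x(T>n)/q_n=h(x).
\end{equation}
Conditioning on the first step and using dominated convergence, we get $\E_xh(X_1)=h(x)$ for $x\ge1$, and $\E_0h(X_1)=1$.

Let $Q$ be the law of the chain started at zero with transitions $P(0,y)h(y)$ from zero and $P(x,y)h(y)/h(x)$ from $x\ge1$. On the first $n$ observations, its density with respect to $P$ is $h(X_n)\one\{T>n\}$. Concavity gives $|h(y)/h(x)-1|\le|y-x|/x$, and the monotone density theorem gives $xh'(x)/h(x)\to\alpha$. Since the moments of $U$ are bounded,
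\begin{equation}\label{tilt}
\big\|h(X_1)/h(x)-1-\alpha U/\sqrt x\big\|_2=o(x^{-1/2}).
\end{equation}

\emph{Part $a)$ and contiguity.} Optional stopping gives $\E[X_n;T>n]=\mu\E[T\wedge n]\le Cnq_n$, so $X_n/n$ is conditionally tight. By \eqref{hbound}, there is $C_1$ such that, from any state in $[1,\eta n]$, zero is reached within $\lceil C_1\eta n\rceil$ steps with probability at least $1/2$. Thus
$$P(X_n\le\eta n\mid T>n)\le2\big(1-q_{n+\lceil C_1\eta n\rceil}/q_n\big)\le2C_1\eta+o(1),$$
which proves $a)$. For any event $B_n$ determined by the first $n$ observations,
$$P(B_n\mid T>n)\le P(X_n\le\eta n\mid T>n)+\frac{Q(B_n)}{q_nh(\eta n)},$$
and the last denominator has a positive limit. So $P(\cdot\mid T>n)$ is contiguous to $Q$: convergence in probability and tightness carry over from $Q$.

\emph{Parts $b)$ to $d)$.} By Lemma \ref{zeros}$a)$ with $s=\tau+1/2$,
\begin{equation}\label{green}
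\E^Q\sum_{t\ge1}X_t^{-3/2}=\sum_{x\ge1}\nu(x)h(x)x^{-3/2}<\infty.
\end{equation}
Hence $X_t\to\infty$ under $Q$. By \eqref{tilt} and the Cauchy-Schwarz inequality, $Q_x(\mathcal Z^c)=O(x^{-3/2})$. So, almost surely, only finitely many transitions violate $\mathcal Z$ or start below a given level. We may therefore replace $\phi$ by $\bar\phi$ and set it to zero for small $x$.

In case $c)$, \eqref{tilt} gives $\E_x^Q\bar\phi=O(x^{-3/2})$ and $\E_x^Q\bar\phi^2=O(x^{-2})$. By \eqref{green} and martingale convergence, $S_{0,n}(\phi)$ converges $Q$-a.s. In case $d)$, $\E_x^Q\bar\phi\to v$, and the strong law for martingales applies.

In case $b)$, $\E_x^Q\bar\phi=(v+o(1))/x$ and $\E_x^Q\bar\phi^2=O(1/x)$. Put $A_n=\sum_{t<n}(1+X_t)^{-1}$. The same two martingale theorems show that, $Q$-a.s., $S_{0,n}(\phi)$ converges if $A_\infty<\infty$, and $S_{0,n}(\phi)/A_n\to v$ otherwise. Now take $\ell(x,y)=\ln\frac{1+y}{1+x}$. Taylor's formula gives
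\begin{equation}\label{ell}
\|\bar\ell-U/\sqrt x\|_4=O(1/x),\qquad\E_x\bar\ell=-\frac{\alpha\sigma^2}{2x}+O(x^{-3/2}).
\end{equation}
So $\ell$ satisfies the hypothesis of $b)$ with $v=\alpha\sigma^2/2$. Since $S_{0,n}(\ell)=\ln(1+X_n)\to\infty$, we must have $A_\infty=\infty$. Consequently $S_{0,n}(\phi)/\ln(1+X_n)\to2v/(\alpha\sigma^2)$, $Q$-a.s., for every $\phi$ as in $b)$. Contiguity and $a)$ finish the proof.
\end{proof}

\begin{lem}\label{lr}
Let $P'$ be regular with $\sigma'=\sigma$. Condition \eqref{dom} implies $D(P')<\infty$. If $D(P')<\infty$ and $\rho(x,y)=\ln[P'(x,y)/P(x,y)]$, then under $P(\cdot\mid T>n)$,
$$S_{0,n}(\rho)=(\alpha-J(P'))\ln n+o_P(\ln n).$$
If also $J(P')=0$, the remainder is $O_P(1)$.
\end{lem}

\begin{proof}
We start from a saddlepoint expansion. With $z=(y-x)/(\sigma\sqrt x)$, uniformly in $|y-x|\le x^{3/5}$ as $x\to\infty$,
\begin{equation}\label{saddle}
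\ln P(x,y)=-\frac{\ln(2\pi\sigma^2x)+z^2}2+\frac1{\sqrt x}\Big[\frac\mu\sigma z+\frac\kappa{6\sigma^3}(z^3-3z)\Big]+O\Big(\frac{1+z^4}x\Big).
\end{equation}
To prove it, let $\Lambda(\theta)=\ln\E[e^{\theta(Z-1)}]$ and $v=(y-x)/x$, and solve $\Lambda'(\theta)=v$. Tilting both $F$ and $G$ exponentially by $\theta$ and using Fourier inversion,
$$P(x,y)=e^{-x(\theta v-\Lambda(\theta))}\,\E[e^{\theta\epsilon}]\,\frac1{2\pi}\int_{-\pi}^\pi f_\theta(t)^xg_\theta(t)\,\mathrm dt.$$
Here $f_\theta$ is the characteristic function of the centred tilted offspring law, and $g_\theta$ is that of the tilted immigration law, whose mean we call $\mu_\theta$. Aperiodicity gives $|f_\theta(t)|\le e^{-ct^2}$ on $[-\pi,\pi]$, uniformly in small $\theta$. So the range $|t|>x^{-2/5}$ is negligible. On the remaining range, the integrand equals
$$e^{-x\Lambda''(\theta)t^2/2}\big[1+i\mu_\theta t-ix\Lambda'''(\theta)t^3/6+O(t^2+xt^4+x^2t^6)\big].$$
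The odd terms integrate to zero, so the normalized integral is $(2\pi x\Lambda''(\theta))^{-1/2}(1+O(1/x))$. We obtain \eqref{saddle} by inserting
\begin{gather*}
\theta v-\Lambda(\theta)=\frac{v^2}{2\sigma^2}-\frac{\kappa v^3}{6\sigma^6}+O(v^4),\\
\ln\Lambda''(\theta)=\ln\sigma^2+\frac{\kappa v}{\sigma^4}+O(v^2),\qquad\ln\E[e^{\theta\epsilon}]=\frac{\mu v}{\sigma^2}+O(v^2).
\end{gather*}

Apply \eqref{saddle} to both models. On $\mathcal Z$, for large $x$, $\rho$ is bounded and
$$\rho=\frac1{\sqrt x}\Big[\frac{\mu'-\mu}\sigma z+\frac{\kappa'-\kappa}{6\sigma^3}(z^3-3z)\Big]+O\Big(\frac{1+z^4}x\Big).$$
Also $\E_x[e^\rho-1;\mathcal Z]=P_x'(\mathcal Z)-P_x(\mathcal Z)=O(x^{-2})$. Expanding the exponential gives
\begin{equation}\label{mean}
\E_x\bar\rho=-\frac12\E_x\bar\rho^2+O(x^{-3/2})=-\frac1x\Big[\frac{(\mu'-\mu)^2}{2\sigma^2}+\frac{(\kappa'-\kappa)^2}{12\sigma^6}\Big]+O(x^{-3/2}).
\end{equation}
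Under \eqref{dom}, $-\rho(x,y)\le C(1+x+y)$. With \eqref{mean}, this bounds the inner sum in \eqref{D} by $C/(1+x)$. Hence $D(P')<\infty$ by Lemma \ref{zeros}$a)$.

Now assume $D(P')<\infty$. Then $\rho$ is finite on every transition that occurs under $P$, so Lemma \ref{long} can be used. We have $\|\bar\rho\|_4=O(x^{-1/2})$ and $\sqrt x\,\E_x[\bar\rho U]\to\mu'-\mu$. So part $b)$ of that lemma applies, with limit
$$\alpha(\mu'-\mu)-\frac{(\mu'-\mu)^2}{2\sigma^2}-\frac{(\kappa'-\kappa)^2}{12\sigma^6}=\frac{\alpha\sigma^2}2\,(\alpha-J(P')).$$
This proves the expansion. If $J(P')=0$, then $\mu'-\mu=\alpha\sigma^2$ and $\kappa'=\kappa$. By \eqref{ell} and \eqref{mean}, $\rho-\alpha\ell$ then satisfies the hypothesis of Lemma \ref{long}$c)$. Thus $S_{0,n}(\rho)=\alpha\ln(1+X_n)+O_P(1)=\alpha\ln n+O_P(1)$.
\end{proof}

\subsection{The change of measure}
\begin{lem}\label{psi}
Under Assumption A, $\min_\N D>0$ and the minimum $D_*$ is attained. With $\Psi(\infty)=1/D_*$, the function $\Psi$ is finite, nonincreasing and continuous on $[0,\infty]$.
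\end{lem}

\begin{proof}
On $\N$, moments and transition probabilities are continuous, and $D$ is lower semicontinuous, being a sum of relative entropies. If $D(P')=0$, the two models have the same transitions from zero and from some $x\ge1$. Generating functions then give $G'=G$ and $F'=F$, contradicting $\tau'\ge1$. Compactness gives the first two claims, and $1/D_*\le\Psi\le1/\min_\N D$.

As a finite supremum of nonincreasing affine functions, $\Psi$ is nonincreasing and continuous on $[0,\infty)$. As $r\to\infty$, near maximizers in \eqref{Psi} have $J\le1/r$ and bounded $D$. Their limit points are mirror images, so lower semicontinuity gives $\limsup_{r\to\infty}\Psi(r)\le1/D_*$.
\end{proof}

It suffices to prove Theorem \ref{lower} along subsequences on which $\ln n/\lambda_n\to r\in[0,\infty]$. Fix $0<s<\Psi(r)$. With the convention $\infty\cdot0=0$, there is $P'\in\N$ with $\sigma'=\sigma$ whose values $D=D(P')$ and $J=J(P')$ satisfy $sD+rJ<1$. So, for some $\eta>0$ and all large $n$,
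\begin{equation}\label{budget}
kD+J\ln n\le(1-2\eta)\lambda_n\qquad\text{for }0\le k\le s\lambda_n.
\end{equation}

By the chain rule, the relative entropy of the two laws of the path stopped at $T\wedge n$ increases to $D$. Relative entropy is continuous along increasing $\sigma$-fields, so $D$ is the relative entropy of the path stopped at $T$. Hence $S_{0,T}(\rho)$ is integrable with mean $-D$. The strong law of large numbers, Lemma \ref{lr} and $(*)$ give, under $P_{n,k}$ and uniformly in $k\le s\lambda_n$,
$$S_{0,n}(\rho)=-kD+(\alpha-J)\ln n+o_P(\lambda_n).$$
For the remainder, we use that $\ln n=O(\lambda_n)$ if $J>0$, and the last assertion of Lemma \ref{lr} if $J=0$.

By \eqref{budget}, the event $B_n=\{q_ne^{S_{0,n}(\rho)}\ge e^{-(1-\eta)\lambda_n}\}$ has $P_{n,k}$-probability tending to one. On the other hand,
$$e^{-\lambda_n}\ge P'(R_n)\ge\E\big[e^{S_{0,n}(\rho)};R_n\cap B_n\cap E_{n,k}\big]\ge e^{-(1-\eta)\lambda_n}\frac{P(E_{n,k})}{q_n}P_{n,k}(R_n\cap B_n).$$
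So $P_{n,k}(R_n)\to0$ uniformly in $k\le s\lambda_n$. The events $E_{n,k}$ are disjoint, and Lemma \ref{zeros}$c)$ yields $P(R_n^c)\ge(1-o(1))s\lambda_nq_n$. Letting $s\uparrow\Psi(r)$ and using Lemma \ref{psi} completes the proof. \qed

\section{Proof of Theorem 2}
\emph{The level.} Fix $P'\in\N$, and set $T_k=\infty$ if there is no $k$-th return. For fixed $k,\phi,\psi$, the process
$$M_n^{k,\phi,\psi}=\exp\big\{S_{0,n\wedge T_k}(\phi^{P'})+S_{n\wedge T_k,n}(\psi^{P'})\big\}$$
is a $P'$-martingale with mean one, because $\{t\le T_k\}$ is known at time $t-1$. Since
$$e^{\Gamma_n(P')}\le\sum_{k\ge0}\sum_{\phi,\psi\in\Phi}\frac{w_\phi w_\psi}{(k+1)(k+2)}M_n^{k,\phi,\psi},$$
Markov's inequality gives $P'(R_n^*(\beta))\le\beta$.

By Theorem \ref{lower}, it remains to bound $P(R_n^c)$ from above, where $R_n=R_n^*(\beta_n)$. For $V\subset\N$, put $\phi^V=\inf_{P''\in V}\phi^{P''}$. Neighbourhoods are relative to $\N$.

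\medskip\noindent\emph{Step 1: the completed excursions.} Let $P'\in\N$ and $0<d<D(P')$. We claim that there are $\phi\in\Phi$ and a neighbourhood $V$ of $P'$ such that
\begin{equation}\label{step1}
P\big(S_{0,T_k}(\phi^V)\le dk\big)\le e^{-ck},\qquad k\ge1.
\end{equation}
The relative entropy of two laws $\xi,\xi'$ on the integers is the supremum of $\sum\xi f-\ln\sum\xi'e^f$ over bounded $f$. By dominated convergence, finitely supported rational $f$ suffice. Applying this to finitely many rows of the transition matrices, we find $\phi$ of type $i)$ with $\sum_{x,y}\nu(x)P(x,y)\phi^{P'}(x,y)>d$. By continuity, the same holds for $\phi^V$ when $V$ is small.

The function $\phi^V$ is bounded and vanishes for $x$ above some $x_0$. The number of visits to $[0,x_0]$ in one excursion has a geometric tail, as $P(x,0)>0$. So the sums of $\phi^V$ over successive excursions are i.i.d., with an exponential moment and a mean above $d$. Chernoff's bound gives \eqref{step1}.

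\medskip\noindent\emph{Step 2: the long excursion.} Let $P'\in\N$. We claim that there are $\psi\in\Phi$ and a neighbourhood $V$ of $P'$ such that, with $P(\cdot\mid T>n)$-probability tending to one,
\begin{align}
S_{0,n}(\psi^V)&\ge cn&&\text{if }\sigma'\ne\sigma,\label{step2a}\\
S_{0,n}(\psi^V)&\ge j\ln n&&\text{if $\sigma'=\sigma$ and $j<J(P')$ is given.}\label{step2b}
\end{align}
For \eqref{step2a}, take $\psi=\theta\cos u$. By Hoeffding's lemma, for $x\ge1$,
$$\psi^V(x,y)\ge\theta\cos u-\sup_{P''\in V}\theta\,\E_x''\cos U-\theta^2/2.$$
Uniformly on $\N$, $\E_x''\cos U\to\exp(-\sigma''^2/2)$. So the $P_x$-mean of the right side has a positive limit if $\theta$ is small with the appropriate sign and $V$ is small. Lemma \ref{long}$d)$ gives \eqref{step2a}.

For \eqref{step2b}, take $\psi$ of type $ii)$, with polynomial $\chi(u)=\theta_1u+\theta_2u^3$. Let $\zeta$ be standard normal. By \eqref{cum}, uniformly on $\N$,
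$$x\ln\E_x''e^{\psi(x,X_1)}\to\theta_1\mu''+\theta_2(\kappa''+3\sigma''^2\mu'')+\tfrac12\E[\chi(\sigma''\zeta)^2],$$
and this limit is continuous in $P''$. With $\mu^*=\mu+\alpha\sigma^2=\sigma^2-\mu$, we also have
$$x\E_x[\bar\psi(1+\alpha U/\sqrt x)]\to\theta_1\mu^*+\theta_2(\kappa+3\sigma^2\mu^*).$$
So Lemma \ref{long}$b)$ applies to $\psi^V$. Put $\theta_3=\theta_1+3\sigma^2\theta_2$. As $V$ shrinks to $P'$, the corresponding value of $v$ tends to
$$\theta_3(\mu^*-\mu')+\theta_2(\kappa-\kappa')-\tfrac12\sigma^2\theta_3^2-3\sigma^6\theta_2^2.$$
The supremum of this expression over rational $\theta_1,\theta_2$ is
$$\frac{(\mu^*-\mu')^2}{2\sigma^2}+\frac{(\kappa-\kappa')^2}{12\sigma^6}=\frac{\alpha\sigma^2}2J(P'),$$
which proves \eqref{step2b}.

\medskip\noindent\emph{Step 3: samples with many zeros.} Let $d_0=\frac12\min_\N D$ and $M=2/d_0$. Cover $\N$ by finitely many neighbourhoods from Step 1 with $d=d_0$. Let $B_k$ be the union of the corresponding events in \eqref{step1}, so that $P(B_k)\le Ce^{-ck}$. On $\{K_n=k\}\setminus B_k$, the choice $\psi=0$ gives
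$$\inf_\N\Gamma_n\ge d_0k-2\ln(k+2)-C.$$
For large $n$, this exceeds $\lambda_n$ whenever $k>M\lambda_n$. By \eqref{factor} and Lemma \ref{zeros}$b)$,
\begin{align*}
P(R_n^c,\,K_n>M\lambda_n)\le{}&Cq_n\sum_{k>M\lambda_n}P(B_k)+P\big(K_n<(\ln n)^2,\,L_n>n/2\big)\\
&+\sum_{k\ge(\ln n)^2}P(B_k)=o(q_n).
\end{align*}

\medskip\noindent\emph{Step 4: the threshold.} Pass to a subsequence on which $\ln n/\lambda_n\to r\in[0,\infty]$, and fix $s>\Psi(r)$. We show that
\begin{equation}\label{step4}
P_{n,k}(R_n^c)\to0\qquad\text{uniformly in }s\lambda_n\le k\le M\lambda_n.
\end{equation}
By compactness, it suffices to find for each $P'\in\N$ a neighbourhood $V$ such that $P_{n,k}(\inf_V\Gamma_n\ge\lambda_n)\to1$ uniformly in this range. If $\sigma'\ne\sigma$, this follows from \eqref{step2a} and $(*)$ with $\phi=0$, because $\lambda_n=o(n)$.

If $\sigma'=\sigma$, the definition of $\Psi$ gives $sD(P')+rJ(P')>1$. Choose $0<d<D(P')$ and $j$ such that $sd+rj>1$. Here we take $0<j<J(P')$ if $J(P')>0$; otherwise we take $j=0$ and $\psi=0$. Intersect the neighbourhoods from Steps 1 and 2. By $(*)$, with $P_{n,k}$-probability tending to one uniformly,
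$$\inf_V\Gamma_n\ge dk+j\ln(n/2)-2\ln(k+2)-C\ge\lambda_n.$$
This proves \eqref{step4}.

Finally, Lemma \ref{zeros}$b)$ gives $P(K_n\le M\lambda_n,\,L_n>n/2)=o(q_n\lambda_n)$. Together with Step 3, \eqref{step4} and Lemma \ref{zeros}$c)$, this yields
$$P(R_n^c)\le\sum_{k<s\lambda_n}P(E_{n,k})+o(q_n\lambda_n)=(s+o(1))q_n\lambda_n.$$
Let $s\downarrow\Psi(r)$ and use Lemma \ref{psi}. \qed

\section{Proof of Theorem 3}
Put $b=1-\mu/y<1$ and $\Delta_t=X_t-X_{t-1}$, and fix a large $t_0$. Define $\tilde P$ by tilting the offspring law of generation $t$ exponentially by $\theta_t=b/(\sigma^2t)$ for $t_0\le t\le n/2$, leaving everything else unchanged. In this range the offspring mean is $m_t=1+b/t+O(t^{-2})$, and elsewhere $m_t=1$. We have
$$\tilde\E X_t=m_t\tilde\E X_{t-1}+\mu,\qquad\tilde\E X_t^2\le m_t^2\tilde\E X_{t-1}^2+C(1+\tilde\E X_{t-1}).$$
As $b<1$, these recursions give $\tilde\E X_t\sim yt$ as $t\to\infty$ with $t\le n/2$. They also give $\tilde\E X_t^2\le Ct^2$ and $\tilde\E\Delta_t^2\le Ct$ for all $t\le n$. Let $\Lambda(\theta)=\ln\E[e^{\theta(Z-1)}]$. For the offspring and immigration counts used up to time $n$, the relative entropy of $\tilde P$ with respect to $P$ is
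\begin{equation}\label{entropy}
\mathcal H_n=\sum_{t_0\le t\le n/2}\tilde\E[X_{t-1}]\big(\theta_t\Lambda'(\theta_t)-\Lambda(\theta_t)\big)=\Big(\frac{(y-\mu)^2}{2\sigma^2y}+o(1)\Big)\ln n.
\end{equation}

We next show that $\tilde\mu\to y$ in $\tilde P$-probability. The normal equations give
$$\tilde\mu=\frac{N_0-N_1N_3/N_2}{\sum_{t=1}^n1/t-N_1^2/N_2},$$
where, with sums over $1\le t\le n$,
$$N_0=\sum\frac{\Delta_t}t,\quad N_1=\sum\frac{X_{t-1}}t,\quad N_2=\sum\frac{X_{t-1}^2}t,\quad N_3=\sum\frac{X_{t-1}\Delta_t}t.$$
Let $V_n=\sum X_{t-1}/t^2$. Summation by parts gives $N_0=V_n+O_P(1)$. The martingale $\sum(X_t-m_tX_{t-1}-\mu)/t$ has variance $O(\ln n)$, so also $N_0=bV_n+\mu\ln n+O_P(\sqrt{\ln n})$. Hence $N_0/\ln n\to\mu/(1-b)=y$.

The moment bounds give $N_1=O_P(n)$. Writing $2X_{t-1}\Delta_t=X_t^2-X_{t-1}^2-\Delta_t^2$ and summing by parts gives $N_3=O_P(n)$. The immigrants arriving after time $n/2$ and their descendants form an untilted copy of \eqref{gw}. By \citet[Theorem 2.1]{WW89}, this copy, rescaled by $n$ in time and space, converges weakly to the diffusion $\mathrm dY_s=\mu\,\mathrm ds+\sigma\sqrt{Y_s}\,\mathrm dB_s$ with $Y_0=0$. Since $\int_0^{1/2}Y_s^2\,\mathrm ds>0$ almost surely, $n^2/N_2=O_P(1)$. Both corrections in the formula for $\tilde\mu$ are thus $O_P(1)$, and $\tilde\mu\to y$.

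For $B_n=\{|\tilde\mu-y|<\eta\}$, the data processing inequality gives $\tilde P(B_n)\ln(1/P(B_n))\le\mathcal H_n+\ln2$. With \eqref{entropy}, this proves the first claim. For the second, let $y$ tend to $\sigma^2/2$ from the side opposite to $\mu$, with $\eta<|y-\sigma^2/2|$. \qed

\section{Proof of Theorem 4}
$a)$ The variables $X_{T_i+1}$, $i\ge0$, are i.i.d.\ with law $G$. Let $\bar\epsilon_k$ be the mean of the first $k$ of them, with $\bar\epsilon_0=0$. The inequalities of Doob and Rosenthal give
$$\Big\|\max_{k\le i<2k}|\bar\epsilon_i-\mu|\Big\|_r\le C_rk^{-1/2}\qquad\text{for all }r\ge2,\ k\ge1.$$
By \eqref{factor}, the event $\{L_n\le n/2\}$ contributes at most $Cq_n(\mu^p+\sum_{k\ge1}k^{-p/2})=O(q_n)$ to the risk. By H\"older's inequality and Lemma \ref{zeros}$b)$, the event $\{L_n>n/2,\ k\le K_n<2k\}$ contributes at most
$$Ck^{-p/2}P(K_n<2k,\,L_n>n/2)^{1/(1+\tau)}\le Ck^{1-p/2}q_n.$$
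Summing over $k=1,2,4,\dots$ proves $a)$.

\medskip
$b)$ Let $P^*\in\N$ be a mirror image with $D(P^*)=D_*$. Its intercept is $\mu^*=\sigma^2-\mu$. For $0<\eta<\mu^*-\mu$, Markov's inequality gives $P^*(|\hat\mu_n-\mu^*|>\eta)\le C(\ln n)^{-p/2}$. Theorem \ref{lower}, applied to the null class $\{P^*\}$, yields
$$P(|\hat\mu_n-\mu^*|\le\eta)\ge(1-o(1))\,\delta_n,\qquad\delta_n=\frac{p\,q_n\ln\ln n}{2D_*}.$$
On this event, $|\hat\mu_n-\mu|\ge\sigma^2-2\mu-\eta$. Letting $\eta\downarrow0$ proves $b)$.

\medskip
$c)$ Under $P'\in\N$, put $W_t=X_t-X_{t-1}-\mu'$. For $r\ge1$, the inequalities of Rosenthal and Burkholder give
$$\|W_t\|_{2r}^2\le C(1+\|X_{t-1}\|_r),\qquad\|X_t-\mu't\|_{2r}^2\le C\sum_{i\le t}\|W_i\|_{2r}^2.$$
Starting from $\|X_t\|_1=\mu't$ and doubling $r$, we get $\|W_t\|_p^2\le Ct$ uniformly on $\N$. Therefore
$$\|\mu_n^\circ-\mu'\|_p^2\le\frac C{(\ln n)^2}\sum_{t=1}^n\frac{\|W_t\|_p^2}{t^2}\le\frac C{\ln n}.$$
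The test $R_n=R_n^*((\ln n)^{-p/2})$ rejects with probability at most $(\ln n)^{-p/2}$ on $\N$, and $\check\mu_n$ is bounded. So $\sup_\N\E'|\check\mu_n-\mu'|^p=O((\ln n)^{-p/2})$.

Under $P$, Theorem \ref{upper} gives $P(R_n^c)\sim\delta_n$. The larger rejection region $R_n\cup\{|\mu_n^\circ-\mu^*|>\eta\}$ still has $P^*$-probability $O((\ln n)^{-p/2})$. By Theorem \ref{lower} for $\{P^*\}$, its complement has $P$-probability at least $(1-o(1))\delta_n$. Subtracting,
$$P(R_n^c,\ |\mu_n^\circ-\mu^*|>\eta)=o(\delta_n).$$
The projection does not increase the error, since $\mu<\mu^*\le\max_\N\mu'$. Using $a)$ on $R_n$, we obtain
$$\E|\check\mu_n-\mu|^p\le O(q_n)+(\sigma^2-2\mu+\eta)^p\delta_n+o(\delta_n).$$
Letting $\eta\downarrow0$ and using $b)$ completes the proof. \qed

\end{document}
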